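# Sharp limits of improvement in estimating positive powers of the ordered standard deviations of two normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two normal populations with $\sigma_1\le\sigma_2$, fixed sample sizes, and means that are unrestricted, nonnegative or ordered. We ask how much risk an estimator of $\sigma_i^k$ can save at a prescribed parameter point and all its positive multiples, if it must be nowhere worse than the best affine equivariant estimator (BAEE). For the quadratic, entropy and symmetric losses (the last when the BAEE has finite risk), the answer has order $\ln(2+d)/(1+d)$ on the whole parameter space. Here $d$ is an explicit logarithmic distance involving all four parameters. We find the exact leading term as $d\to\infty$, and it does not depend on the restriction placed on the means. We also find the exact leading term for scale equivariant estimators that ignore the sample means. Under the Linex loss with $k=2$ the logarithmic factor disappears, and the order is $1/(1+d)$.

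**Keywords:** Decision theory; Ordered variances; Lower bound for the risk; Scale invariant loss function; Linex loss; Fejér kernel.

## 1. Introduction

An ordering of two variances is often known before any data are taken. For example, repeated assays within one laboratory should vary less than assays made in different laboratories. The signs or the order of the means may be known as well. Such information makes the usual estimators inadmissible; see van Eeden [22]. It is then natural to ask how much it can be worth.

The standard methods for improving on the BAEE of a scale parameter are due to Stein [21], Brown [6], Brewster and Zidek [5] and Kubokawa [11, 12]. Oono and Shinozaki [17] and Garg and Misra [8] obtained improvements for ordered scale parameters. Mondal and Patra [16] studied $\sigma_1^k$ and $\sigma_2^k$ for two normal populations with $\sigma_1\le\sigma_2$. They gave Stein-type estimators for unrestricted, nonnegative and ordered means, and generalized Bayes estimators for unrestricted means. Further dominance results were recently given by Bajpai and Patra [1], Kourouklis [10] and Maruyama [15].

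Less is known about the limits of improvement. Minimaxity results such as those of Marchand and Strawderman [14] exclude only a gain that is bounded away from zero. The closest work is that of Rukhin [18], who studied locally optimal improved estimators for one normal sample and found relative gains of a few percent. Rukhin [19] related the risks of variance estimators in growing dimension to the estimation of a positive normal mean. Doing well at a point under a bound on the maximum risk goes back to Hodges and Lehmann [9] and Bickel [3]. We know of no earlier determination of the best possible gain in the model of [16].

In that model $p_1,p_2\ge2$, and we observe the independent variables
$$X_i\sim N(\mu_i,\sigma_i^2/p_i),\qquad S_i\sim\sigma_i^2\chi^2_{p_i-1},\qquad i=1,2.$$
We take the parameter space
$$\Theta=\{\theta=(\sigma_1,\sigma_2,\mu_1,\mu_2):\ 0<\sigma_1\le\sigma_2,\ (\mu_1,\mu_2)\in\mathcal M\},$$
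where $\mathcal M$ is any nonempty set closed under multiplication by positive numbers. The cases in [16] are $\mathbb R^2$, $\{\mu_1\ge0,\mu_2\ge0\}$ and $\{\mu_1\le\mu_2\}$.

An estimator $\delta>0$ of $\sigma_i^k$, $k>0$, has loss $L(\delta/\sigma_i^k)$. Here $L$ is one of the quadratic, entropy, symmetric and Linex losses
$$L_1(t)=(t-1)^2,\quad L_2(t)=t-\ln t-1,\quad L_3(t)=t+t^{-1}-2,\quad L_4(t)=e^{a(t-1)}-a(t-1)-1\ \ (a\ne0).$$
**Throughout, $k<p_i-1$ under $L_3$, and $k=2$ under $L_4$.** The first condition says that the BAEE has finite risk. The second is the Linex case used in the numerical work of [16].

Fix $i$ and put $j=3-i$, $q=k/2$, $m=(p_i-1)/2$ and $V=S_i/\sigma_i^2$. The BAEE is $\delta_0=c_0S_i^q$, where $T=c_0V^q$ satisfies $E[TL'(T)]=0$. Its risk is the constant $R_0=EL(T)$. The *gain* of $\delta$ is $\Delta(\theta,\delta)=R_0-R(\theta,\delta)$, and the *best possible gain* is
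$$G_i(\theta)=\sup\Big\{\inf_{s>0}\Delta(s\theta,\delta):\ \Delta(\cdot,\delta)\ge0\text{ on }\Theta\Big\}.\tag{1.1}$$
The supremum is over all estimators, and the estimator may be chosen to suit $\theta$. The infimum requires the gain to survive a change of the unit of measurement. For scale equivariant estimators, which include all those of [16], it is simply the gain at $\theta$.

We write $G_i^S$ for the same supremum over the estimators $\phi(S_2/S_1)S_i^q$. These form the classes $\mathcal C_1$ and $\mathcal D_1$ of [16].

The results are expressed through
$$u=\ln\frac{\sigma_2^2}{\sigma_1^2},\qquad \lambda_i=\frac{\sqrt{p_i}\,\mu_i}{\sigma_i},\qquad v_i=\ln\Big(1+\frac{\lambda_i^2}{1+\lambda_j^2}\Big),\qquad d_i=\min(u,v_i),$$
and the constants
$$A=E[TL'(T)\ln V],\qquad B=E[T^2L''(T)],\qquad K_i=\frac{A^2}{\pi^2B}.$$
Thus $u$ is the distance from the boundary $\sigma_1=\sigma_2$. The number $v_i$ measures the distance from the points where some linear combination of the sample means has the size of $\sigma_i$, which is where Stein's method works best. Note that $G_i^S$ depends on $u$ only.

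Our contributions are the following.

1. Under $L_1,L_2,L_3$, $G_i$ has order $\ln(2+d_i)/(1+d_i)$ on all of $\Theta$. As $d_i\to\infty$, for every $\mathcal M$,
$$G_1\sim K_1\max\Big(\frac1u,\frac1{v_1}\Big)\ln d_1,\qquad G_2\sim K_2\Big(\frac1u+\frac1{v_2}\Big)\ln d_2 .$$
So the order restriction and Stein's effect add up for the larger variance, while only the stronger of the two counts for the smaller variance.
2. Under the same losses, $G_i^S\sim\frac12K_i(\ln u)/u$ as $u\to\infty$. In this limit the sample means double the best possible gain even when $v_i/u\to\infty$.
3. Under $L_4$ with $k=2$, $G_i$ has order $1/(1+d_i)$ on all of $\Theta$.

**Example 1.1.** Let $\psi$ be the digamma function.

(i) Under $L_1$, $K_i=\dfrac{2\,\Gamma(m+q)^2\{\psi(m+2q)-\psi(m+q)\}^2}{\pi^2\,\Gamma(m)\Gamma(m+2q)}$. For $k=2$ this is $\dfrac{8(p_i-1)}{\pi^2(p_i+1)^3}$.

(ii) Under $L_2$, $K_i=\dfrac{\{\psi(m+q)-\psi(m)\}^2}{\pi^2}$. For $k=2$ this is $\dfrac4{\pi^2(p_i-1)^2}$.

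(iii) Under $L_3$, $K_i=\dfrac{\sqrt{\Gamma(m+q)\Gamma(m-q)}\,\{\psi(m+q)-\psi(m-q)\}^2}{2\pi^2\,\Gamma(m)}$.

The proofs borrow several classical ideas.

- Slowly varying priors on a long interval are used as in Levit [13] and Bickel [2].
- The slowly varying part of our estimators solves a differential inequality of the kind studied by Brown [7].
- The pairing of the Fejér kernel with a lattice is familiar from extremal problems for nonnegative band-limited functions; compare [4].
- We divide by a Fourier transform as in kernel deconvolution [20].

Sections 2 and 3 treat $\sigma_1^k$ and $\sigma_2^k$. Section 4 compares the limits with the gains of known estimators. Two one-dimensional lemmas are proved in the Appendix.

The letters $c,C$ denote positive constants depending only on $p_1,p_2,k$ and $L$. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants. All $o(1)$ terms are uniform in the variables not sent to the limit.

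## 2. Limits of improvement for $\sigma_1^k$ when $\sigma_1\le\sigma_2$

The lemmas of this section are stated for both values of $i$, since Section 3 also needs them.

We begin with a problem having one real parameter $x$. Let $N$ be independent of $V$. For measurable $g:\mathbb R\to(-1,\infty)$ define
$$D_g(x)=E\Big[L(T)-L\big(T\{1+g(x+\ln V-N)\}\big)\Big].$$
Two cases are needed.

- **Case I:** $N=0$, and we put $\gamma=\pi/2$.
- **Case II:** $N$ is the logarithm of a $\chi^2_{p_j-1}$ variable, and we put $\gamma=\pi$.

For $b_-,b_+\in(0,\infty]$, not both infinite, let
$$I=[-b_-,b_+]\cap\mathbb R,\qquad d=\min(b_-,b_+),\qquad M=\frac1{b_-}+\frac1{b_+}.$$
Then $1/d\le M\le2/d$.

**Lemma 2.1.** *Suppose that $D_g\ge-d^{-4}$ on $I$. Under $L_1,L_2,L_3$, as $d\to\infty$,*
$$D_g(0)\le(1+o(1))\frac{\pi K_i}{2\gamma}M\ln d .$$
*Under $L_4$, $D_g(0)\le CM$ for large $d$.*

**Lemma 2.2.** *For large $d$ there is a function $g$ with $D_g\ge0$ on $I$ and $D_g\ge-1$ on $\mathbb R$, such that for $|x|\le1/d$*
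$$D_g(x)\ge(1-o(1))\frac{\pi K_i}{2\gamma}M\ln d\quad\text{under }L_1,L_2,L_3,\qquad D_g(x)\ge cM\quad\text{under }L_4 .$$

Both lemmas are proved in the Appendix. They settle the problem for estimators that ignore the sample means.

**Theorem 2.3.** *As $u\to\infty$, $G_1^S\sim\frac12K_1(\ln u)/u$ under $L_1,L_2,L_3$, and $G_1^S\asymp1/u$ under $L_4$ with $k=2$.*

**Proof:** Fix the target value $u^*$. Every estimator in the class can be written as $\delta_0\{1+g(\ln(S_1/S_2)+u^*)\}$. Its gain is $D_g(u^*-u)$ in Case II, and $u^*-u$ ranges over $(-\infty,u^*]$. Apply Lemmas 2.1 and 2.2 with $(b_-,b_+)=(\infty,u^*)$. ∎

### 2.1. A bound for all estimators, with or without restrictions on the means

To a parameter point we attach
$$(b_-,b_+)=(\infty,d_1)\ \text{ if } i=1,\qquad (b_-,b_+)=(u,v_2)\ \text{ if } i=2.\tag{2.1}$$
In both cases $d=d_i$ and $b_+\le v_i$.

**Lemma 2.4.** *With the choice (2.1), as $d\to\infty$, $G_i(\theta)\le(1+o(1))K_iM\ln d$ under $L_1,L_2,L_3$, and $G_i(\theta)\le CM$ under $L_4$.*

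**Proof:** We may take $\sigma_i=1$. Let $\delta$ have nonnegative gain on $\Theta$ and gain at least $G\ge0$ at every $s\theta$. We shall turn $\delta$ into an estimator for Case I.

For $-b_-\le x\le b_+-\sqrt d$, let $\theta_x\in\Theta$ be $\theta$ with $\sigma_i^2$ replaced by $e^x$. Let $\ln s$ have density $\frac12e^{-|z|}$. Given $s$, the data under $s\theta_x$ can be written as
$$(X_i,X_j,S_i,S_j)=(s\mu_i\xi,\ sX,\ s^2e^xV,\ s^2S).$$
Here $\xi\sim N(1,e^x/\lambda_i^2)$, $X\sim N(\mu_j,\sigma_j^2/p_j)$, $S\sim\sigma_j^2\chi^2_{p_j-1}$ and $V$ are independent.

For large $d$ we have $\operatorname{Var}\xi\le2e^{-\sqrt d}/(1+\lambda_j^2)$. Put $\iota=d^{-6}$. By Chebyshev's inequality, the event
$$|\xi-1|\le\iota(1+\lambda_j^2)^{-1/2}\tag{2.2}$$
has probability at least $1-C\iota$. Condition on a value of $\xi$ satisfying (2.2), and set
$$Y=(s\xi,\ X/\xi,\ e^xV/\xi^2,\ S/\xi^2).$$
The data equal $(Y_1\mu_i,Y_1Y_2,Y_1^2Y_3,Y_1^2Y_4)$. Hence $\delta/Y_1^k=\delta^*(Y)$ for a function $\delta^*$ that depends on neither $x$ nor $\xi$. The loss is $L(\xi^k\delta^*(Y)e^{-qx})$.

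Each of the four losses satisfies $-tL'(t)\le C\{1+L(t)\}$. Therefore $1+L(rt)\le r^{-C}\{1+L(t)\}$ for $0<r\le1$. Taking $r=(1-\iota)^k/\xi^k$ shows that the loss is at least
$$(1-C\iota)\,L\big((1-\iota)^k\delta^*(Y)e^{-qx}\big)-C\iota .$$

Put $\alpha=(1+2\iota)^{-2}$. Let $Y^\circ$ have independent components distributed as $s$, $N(\mu_j,\alpha\sigma_j^2/p_j)$, $\alpha e^xV$ and $\alpha S$. We claim that the conditional density of $Y$ is at least $1-C\iota$ times the density of $Y^\circ$.

For the first component the ratio of densities is at least $e^{-|\ln\xi|}$. For a chi-square component with $n$ degrees of freedom it is at least $(\alpha\xi^2)^{n/2}$. For the normal component, completing the square gives the lower bound
$$(\alpha\xi^2)^{1/2}\exp\Big\{-\frac{\lambda_j^2(1/\xi-1)^2}{2(\xi^{-2}-\alpha)}\Big\}.$$
By (2.2), $\lambda_j^2(1/\xi-1)^2\le2\iota^2$ and $\xi^{-2}-\alpha\ge\iota$. This proves the claim.

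Let $\bar\delta(e^xV)$ be the average of $(1-\iota)^k\delta^*(Y^\circ)$ over $Y_1^\circ,Y_2^\circ,Y_4^\circ$. The function $\bar\delta$ does not depend on $x$. Since $L$ is nonnegative and convex,
$$E_s\,R(s\theta_x,\delta)\ge(1-C\iota)\,EL\big(\bar\delta(e^xV)e^{-qx}\big)-C\iota .$$
In particular $\bar\delta$ is finite almost everywhere.

Write $\bar\delta(e^y)=c_0e^{qy}\{1+g(y)\}$. In Case I we then have $D_g\ge-C\iota$ on $[-b_-,b_+-\sqrt d]$ and $D_g(0)\ge G-C\iota$. Shortening the interval by $\sqrt d$ changes $M$ and $\ln d$ by factors $1+o(1)$. So Lemma 2.1 gives the result. ∎

### 2.2. Estimators attaining the bound

We need two simple estimators of the type introduced by Brown [6]. Their gains will pay for a rare event on which the main construction can lose.

**Lemma 2.5.** *There are constants $\epsilon_0,y_0,C>0$ for which the following hold whenever $0<y\le y_0$.*

(i) *Let $H$ be a statistic independent of $S_i$. Suppose that $H/\sigma_i^2$ is a factor at least $1$ times a possibly noncentral chi-square variable with $1$ or $p_j-1$ degrees of freedom. Then $\delta^-=\delta_0(1-\epsilon_0\mathbf 1\{H\le S_i\})$ satisfies*
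$$P_\theta(H\le y\sigma_i^2)\le C\sqrt y\,\Delta(\theta,\delta^-).$$

(ii) *For $i=2$, the estimator $\delta^+=\delta_0(1+\epsilon_0\mathbf 1\{S_1\ge S_2\})$ satisfies, for all $\theta\in\Theta$,*
$$P_\theta(S_1\ge\sigma_2^2/y)\le C\sqrt y\,\Delta(\theta,\delta^+).$$

**Proof:** (i) Let $F$ be the distribution function of $H/\sigma_i^2$. Let $F_0$ be the central chi-square distribution function with the same degrees of freedom. The ratio of their densities is nondecreasing, and hence so is $F/F_0$.

The function $e(V)=L(T)-L((1-\epsilon_0)T)$ changes sign once, from negative to positive, at some point $y_1$. Therefore
$$\Delta(\theta,\delta^-)=E[e(V)F(V)]\ge\frac{F(y_1)}{F_0(y_1)}\,E[e(V)F_0(V)].$$
The derivative of the last expectation at $\epsilon_0=0$ is $E[TL'(T)F_0(V)]$. This is positive, because $TL'(T)$ has mean zero and one sign change, while $F_0$ is strictly increasing. So the expectation is positive for a small fixed $\epsilon_0$. For $y\le y_1$ we obtain
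$$\Delta(\theta,\delta^-)\ge cF(y)/F_0(y)\ge cF(y)/\sqrt y .$$

(ii) Let $\bar F$ and $\bar F_0$ be the survival functions of $S_1/\sigma_2^2$ and $\chi^2_{p_1-1}$. Now $\bar F/\bar F_0$ is nonincreasing. The function $L(T)-L((1+\epsilon_0)T)$ changes sign once, from positive to negative, and $-E[TL'(T)\bar F_0(V)]>0$. The same argument gives $\Delta(\theta,\delta^+)\ge c\bar F(1/y)/\bar F_0(1/y)$ for small $y$. Finally, $\bar F_0(1/y)\le C\sqrt y$. ∎

**Lemma 2.6.** *With the choice (2.1), as $d\to\infty$, $G_i\ge(1-o(1))K_iM\ln d$ under $L_1,L_2,L_3$, and $G_i\ge cM$ under $L_4$. Also, $G_i$ is bounded away from zero on every set where $d_i$ is bounded. These bounds are achieved by scale equivariant estimators whose gain is nonnegative for all means.*

**Proof:** Let $\theta^*$ be the target point, and compute $u,v_i,b_\pm,d$ there. If $i=1$ and $u<v_1$, put $H=S_2$. Otherwise put
$$H=\begin{cases}p_i\big(X_i-\mu_i^*X_j/\mu_j^*\big)^2,&|\lambda_j^*|\ge1,\\ p_iX_i^2,&|\lambda_j^*|<1.\end{cases}$$
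This statistic satisfies the conditions of Lemma 2.5(i) whenever $\sigma_1\le\sigma_2$. At $\theta^*$ the mean of $H/\sigma_i^2$ is $(p_2-1)e^u$ for the first choice and $1+\lambda_i^2/\max(1,\lambda_j^2)$ for the second. So it is at most $Ce^{b_+}$. Take $\delta^\pm$ from Lemma 2.5, with $\delta^+=\delta_0$ when $i=1$.

*Bounded $d$.* If $b_+$ is bounded, the factor and the noncentrality of $H/\sigma_i^2$ at $\theta^*$ are bounded. Then $P(H\le y_0\sigma_i^2)$, and hence the gain of $\delta^-$, is bounded away from zero at $\theta^*$. If $i=2$ and $u$ is bounded, the same holds for $\delta^+$.

*Large $d$.* Now $\mu_i^*\ne0$. Take $g$ from Lemma 2.2 in Case I, for the interval $I'=[-b_--2\sqrt d,\ b_++2\sqrt d]\cap\mathbb R$. Define
$$W=(\sigma_i^*X_i/\mu_i^*)^2,\qquad \mathcal A=\{H\le e^{b_++\sqrt d}\,W\}\cap\{S_j\ge e^{-b_--\sqrt d}\,W\}.$$
The second condition is void for $i=1$. Our estimator is
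$$\delta=\Big(1-\frac2d\Big)\delta_g+\frac{\delta^-+\delta^+}{d},\qquad\text{where}\quad \delta_g=\delta_0\big\{1+g(\ln(S_i/W))\mathbf 1_{\mathcal A}\big\}.$$

Let $\theta$ be any point with $\sigma_1\le\sigma_2$, and put $x=\ln(\sigma_i^2/W)$. Conditioning on $(X_1,X_2,S_j)$ gives $\Delta(\theta,\delta_g)=E_\theta[D_g(x)\mathbf 1_{\mathcal A}]$.

On $\mathcal A$, the event $x\notin I'$ forces either $H\le e^{-\sqrt d}\sigma_i^2$, or else $i=2$ and $S_1\ge e^{\sqrt d}\sigma_2^2$. By Lemma 2.5,
$$P_\theta(\mathcal A,\ x\notin I')\le Ce^{-\sqrt d/2}\{\Delta(\theta,\delta^-)+\Delta(\theta,\delta^+)\}.$$
Since $D_g\ge-1$ and $L$ is convex, it follows for large $d$ that
$$\Delta(\theta,\delta)\ge(1-2/d)\,E_\theta\big[D_g(x)\mathbf 1_{\mathcal A}\mathbf 1\{x\in I'\}\big]\ge0 .\tag{2.3}$$

At $\theta^*$ we have $x=-2\ln|X_i/\mu_i^*|=O_P(e^{-d/2})$, because $\lambda_i^2\ge e^d-1$. The first event in $\mathcal A$ has probability tending to one by Markov's inequality. For $i=2$ so does the second, since $S_1/\sigma_2^2$ is distributed as $e^{-u}\chi^2_{p_1-1}$. Now (2.3) and Lemma 2.2 give the stated gain at $\theta^*$. The estimator is scale equivariant, so it has the same gain at every $s\theta^*$. ∎

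**Theorem 2.7.** *Let $\mathcal M$ be as in Section 1.*

(i) *Under $L_1$, $L_2$, and $L_3$ with $k<p_1-1$,*
$$G_1(\theta)\asymp\frac{\ln(2+d_1)}{1+d_1}\ \text{ on }\Theta,\qquad G_1(\theta)\sim K_1\frac{\ln d_1}{d_1}\ \text{ as }d_1\to\infty .$$

(ii) *Under $L_4$ with $k=2$, $G_1(\theta)\asymp1/(1+d_1)$ on $\Theta$.*

**Proof:** Combine Lemmas 2.4 and 2.6, in which $M=1/d_1$. For bounded $d_1$ the upper bound is $G_1\le R_0$. ∎

**Corollary 2.8.** *In case (i), if $u\to\infty$ and $v_1/u\to\ell\in(0,\infty]$, then $G_1/G_1^S\to2\max(1,1/\ell)$.*

**Remark 2.1.** The factor $2$ has a simple source. An estimator based on $S_2/S_1$ compares $S_1$ with a noisy statistic. A sample mean far from zero supplies an almost noiseless unit of comparison. This replaces Case II by Case I and halves $\gamma$.

## 3. Limits of improvement for $\sigma_2^k$ when $\sigma_1\le\sigma_2$

We first consider estimators that ignore the sample means.

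**Theorem 3.1.** *As $u\to\infty$, $G_2^S\sim\frac12K_2(\ln u)/u$ under $L_1,L_2,L_3$, and $G_2^S\asymp1/u$ under $L_4$ with $k=2$.*

**Proof:** The estimator $\delta_0\{1+g(\ln(S_2/S_1)-u^*)\}$ has gain $D_g(u-u^*)$ in Case II. Apply Lemmas 2.1 and 2.2 with $(b_-,b_+)=(u^*,\infty)$. ∎

For general estimators the two components behave differently. Both $S_2$ and the sample means limit $\sigma_1$ from above, so only the nearer limit matters. For $\sigma_2$, the statistic $S_1$ gives a limit from below and the sample means give one from above, so both contribute.

**Theorem 3.2.** *Let $\mathcal M$ be as in Section 1.*

(i) *Under $L_1$, $L_2$, and $L_3$ with $k<p_2-1$,*
$$G_2(\theta)\asymp\frac{\ln(2+d_2)}{1+d_2}\ \text{ on }\Theta,\qquad G_2(\theta)\sim K_2\Big(\frac1u+\frac1{v_2}\Big)\ln d_2\ \text{ as }d_2\to\infty .$$

(ii) *Under $L_4$ with $k=2$, $G_2(\theta)\asymp1/(1+d_2)$ on $\Theta$.*

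**Proof:** Combine Lemmas 2.4 and 2.6, now with $M=1/u+1/v_2$. For bounded $d_2$ use $G_2\le R_0$. ∎

**Corollary 3.3.** *In case (i), if $u\to\infty$ and $v_2/u\to\ell\in(0,\infty]$, then $G_2/G_2^S\to2(1+1/\ell)$.*

**Remark 3.1.** Lemma 2.4 uses only means proportional to those at the target point, while the estimators of Lemma 2.6 are safe for all means. This is why the restrictions $\mu_1,\mu_2\ge0$ and $\mu_1\le\mu_2$ change $G_i$ by at most a constant factor. Under $L_1,L_2,L_3$ that factor tends to one as $d_i\to\infty$.

## 4. A comparison with known estimators

Put $\eta=\sigma_1/\sigma_2$, so that $u=2\ln(1/\eta)$. Under $L_1,L_2,L_3$, Theorems 2.3 and 3.1 give, for all values of the means,
$$G_i\ \ge\ G_i^S\sim\frac{K_i}4\,\frac{\ln\ln(1/\eta)}{\ln(1/\eta)}\qquad(\eta\to0).$$
The standard improved estimators lose their advantage much faster.

**Theorem 4.1.** *Suppose that $|\delta/\delta_0-1|\le C(S_1/S_2)^\alpha$ whenever $S_1\le S_2$, for some $\alpha>0$. Then $\Delta(\theta,\delta)\le C'\eta^{\alpha'}$ on $\Theta$ for some $C',\alpha'>0$.*

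**Proof:** We may decrease $\alpha$. The loss saved is at most $L(T)$, and by convexity it is also at most $|\delta/\delta_0-1|\,|TL'(T)|$. Use the first bound when $S_1>S_2$ and the second otherwise. This gives
$$\Delta(\theta,\delta)\le C\,E\big[\{L(T)+|TL'(T)|\}(S_1/S_2)^\alpha\big]=C'\eta^{2\alpha},$$
and $C'$ is finite for small $\alpha$. ∎

**Example 4.1.** The Stein-type estimators $\delta_{11},\delta_{12},\delta_{13},\delta_{14}$ and $\delta_{21}$ of [16] satisfy the hypothesis. Their ratio to $\delta_0$ is bounded for $S_1\le S_2$ and equals one when $S_1/S_2$ is small.

The generalized Bayes estimators of [16] for $L_1,L_2,L_3$ also satisfy it, since the incomplete beta integrals defining them converge at a polynomial rate. Each of these estimators therefore achieves a vanishing fraction of the best possible gain as $\eta\to0$.

## 5. Conclusions

We have determined, up to constant factors and at every parameter point, how much the BAEE of $\sigma_i^k$ can be improved in the sense of (1.1). For the quadratic, entropy and symmetric losses we have found the exact leading term as $d_i\to\infty$. For the Linex loss we have treated $k=2$ and found the order, but not the constant.

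The attaining estimators depend on the target point. They show that the bounds are sharp, and we do not claim that one estimator attains the bounds everywhere.

## 6. Appendix

Fix a small $\varepsilon>0$. In this section constants may also depend on $\varepsilon$. We write $\hat f(\omega)=\int e^{\mathrm i\omega z}f(z)\,dz$. Let
$$f_\alpha(z)=\frac{\exp(\alpha z-e^z/2)}{2^\alpha\Gamma(\alpha)}$$
be the density of the logarithm of a $\chi^2_{2\alpha}$ variable.

For a function $\Psi(t)$ put $\langle\Psi\rangle(z)=E[\Psi(c_0e^{q(z+N)})f_m(z+N)]$. Define
$$F(z,s)=\langle L(t)-L((1+s)t)\rangle(z),\qquad \kappa=\langle tL'(t)\rangle,$$
$$w^-=\big\langle t^2\min_{|s|\le\varepsilon}L''((1+s)t)\big\rangle,\qquad w^+=\big\langle t^2\max_{|s|\le\varepsilon}L''((1+s)t)\big\rangle .$$
Then $D_g(x)=\int F(y-x,g(y))\,dy$. The function $F$ is concave in $s$, and Taylor's formula gives
$$-s\kappa(z)-\tfrac12s^2w^+(z)\le F(z,s)\le-s\kappa(z)-\tfrac12s^2w^-(z),\qquad|s|\le\varepsilon.\tag{6.1}$$

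The functions $\kappa$, $w^\pm$ and $\langle L\rangle$ are continuous and $O(e^{-c|z|})$. Under $L_3$ this uses $m>q$. Under $L_4$ it uses $2ac_0=1-e^{-\tau}<1$, where $\tau=a/(m+1)$. In particular $F(z,s)\le Ce^{-c|z|}$ for all $s$. Moreover $w^->0$, and $B^\pm=\int w^\pm$ tends to $B$ as $\varepsilon\to0$.

We have $\int\kappa=0$ and $\int z\kappa(z)\,dz=A$. In Case I, $\kappa$ changes sign once, from negative to positive. Hence $A>0$, and
$$P(z)=A^{-1}\int_z^\infty\kappa(y)\,dy$$
is a probability density with exponentially small tails. Averaging over $N$ shows that the same holds in Case II.

In Case I, direct computation using $E[TL'(T)]=0$ shows that $\kappa$ is a nonzero multiple of
$$f_{m+2q}-f_{m+q},\qquad f_{m+q}-f_m,\qquad f_{m+q}-f_{m-q},\qquad f_{m+1}(\cdot-\tau)-f_{m+1}\tag{6.2}$$
under $L_1,L_2,L_3,L_4$, respectively. The last expression is a difference of two translates of one function. This is what makes the Linex loss exceptional.

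**Lemma 6.1.** *Under $L_1,L_2,L_3$, $\hat P$ has no real zero. For every $\zeta>0$ and $r=0,1,2$,*
$$|\hat\kappa(\omega)|\le C_\zeta e^{-(\gamma-\zeta)|\omega|},\qquad|(1/\hat P)^{(r)}(\omega)|\le C_\zeta e^{(\gamma+\zeta)|\omega|}.$$

**Proof.** We have $\hat P(\omega)=\hat\kappa(\omega)/(\mathrm i\omega A)$, $\hat P(0)=1$ and $\hat f_\alpha(\omega)=2^{\mathrm i\omega}\Gamma(\alpha+\mathrm i\omega)/\Gamma(\alpha)$. For $\omega\ne0$,
$$|\hat f_\alpha(\omega)|^2=\prod_{l\ge0}\Big(1+\frac{\omega^2}{(\alpha+l)^2}\Big)^{-1}$$
is positive and strictly increasing in $\alpha$. So the transforms of the first three functions in (6.2) vanish on the real line only at $0$. Case II multiplies $\hat\kappa$ by $\hat f_{(p_j-1)/2}(-\omega)\ne0$.

By Stirling's formula, $|\hat f_\alpha(\omega)|\sim C_\alpha|\omega|^{\alpha-1/2}e^{-\pi|\omega|/2}$. The term with the larger index therefore dominates, and $|\hat P(\omega)|=e^{-\gamma|\omega|+O(\ln|\omega|)}$ as $|\omega|\to\infty$. The upper bound also holds in a narrow strip about the real axis, so Cauchy's estimate extends it to $\hat P'$ and $\hat P''$. The quotient rule finishes the proof. ∎

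### Proof of Lemma 2.1

Replace $b_\pm$ by $\min(b_\pm,d^2)$. This changes $M$ by a factor $1+o(1)$. Let $\rho$ be the tent function that equals $1$ at $0$, decreases linearly to $0$ at $-b_-$ and $b_+$, and vanishes outside $I$. Then $\int\rho'^2=M$.

Put $r=d^{1/4}$ and $J=[-b_-+r,\ b_+-r]$. Since $\rho$ is concave on $I$,
$$|\rho(y+z)-\rho(y)|\le\rho(y)|z|/r\qquad(y\in J,\ z\in\mathbb R).\tag{6.3}$$

*Step 1: a Bayes bound.* Let $\Pi$ be a positive measure on $I$ of total mass $O(d^2)$. Suppose that it gives mass $O(r^3/d^2)$ to the points within $2r$ of the ends of $I$, and that $|\kappa*\Pi|\le\frac\varepsilon2\,w^-*\Pi$ on $J$. We claim that
$$\Pi(\{0\})\,D_g(0)\le\int_J\frac{(\kappa*\Pi)^2}{2\,w^-*\Pi}\,dy+o(M).\tag{6.4}$$

By the hypothesis on $g$, the left side is at most $\int D_g\,d\Pi+O(d^{-2})$. Also,
$$\int D_g\,d\Pi=\int\Big\{\int F(y-x,g(y))\,\Pi(dx)\Big\}dy .$$
For $y\in J$, the concave function $s\mapsto\int F(y-x,s)\Pi(dx)$ vanishes at $0$. By (6.1) it is nonpositive at $\pm\varepsilon$, and hence for all $|s|\ge\varepsilon$. By (6.1) again, its supremum is at most the integrand in (6.4).

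For $y\notin J$ we use $F(z,s)\le Ce^{-c|z|}$. These values of $y$ contribute at most $C(r^3/d^2+d^2e^{-cr})=o(M)$. This proves (6.4).

*Step 2: the losses $L_1,L_2,L_3$.* We take the prior $\rho^2dx$ and move part of its mass near $0$ onto a fine lattice. Put
$$\Omega=\frac{(1+\varepsilon)\ln d}{2\gamma},\qquad h=\frac{2\pi}\Omega,\qquad\chi(x)=(1-\varepsilon)e^{-x^2}.$$
Let $\nu$ be the signed measure with atoms $h\chi(lh)$ at the points $lh$, $l\in\mathbb Z$, and with absolutely continuous part $-\chi(x)dx$. Let $\nu_0$ be its restriction to $[-r,r]$. For large $d$,
$$\Pi=\rho^2dx+\nu_0$$
is a positive measure on $I$. It satisfies the mass conditions of Step 1, and $\Pi(\{0\})=(1-\varepsilon)h$.

By (6.3), uniformly on $J$,
$$w^-*\rho^2=(B^-+o(1))\rho^2,\qquad P*\rho^2=(1+o(1))\rho^2,\qquad\kappa*\rho^2=o(\rho^2).$$
Since $\kappa*\rho^2=-2A\,P*(\rho\rho')$, the Cauchy–Schwarz inequality gives $(\kappa*\rho^2)^2\le4A^2(P*\rho^2)(P*\rho'^2)$. Hence
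$$\int_J(\kappa*\rho^2)^2\rho^{-2}\,dy\le(4A^2+o(1))M.\tag{6.5}$$

Poisson's summation formula gives $\hat\nu(\omega)=\sum_{l\ne0}\hat\chi(\omega+l\Omega)$, and $\hat\chi$ is Gaussian. By Plancherel's theorem and Lemma 6.1 with $\zeta$ small,
$$\|\kappa*\nu\|_2\le C\sum_{l\ne0}e^{-(\gamma-\zeta)|l|\Omega}=o(d^{-1/2}).$$
The same bound holds for $\nu_0$, because $\nu-\nu_0$ has total variation $O(e^{-r})$. Further, $\kappa*\nu_0$ and $w^-*\nu_0$ tend to zero uniformly. This is the convergence of Riemann sums, as $h\to0$ and $\kappa,w^-$ are bounded and uniformly continuous.

For $|y|\le d/2$ we have $\rho^2\ge1/4$. On the rest of $J$ we have $\rho^2\ge d^{-4}$, while $\kappa*\nu_0$ and $w^-*\nu_0$ are $O(e^{-cd})$. Consequently $w^-*\Pi=(B^-+o(1))\rho^2$ and $\kappa*\Pi=o(\rho^2)$ on $J$, and
$$\int_J(\kappa*\nu_0)^2\rho^{-2}\,dy=o(M).$$

So Step 1 applies. With (6.5) and Minkowski's inequality it yields $(1-\varepsilon)hD_g(0)\le(2A^2/B^-+o(1))M$. That is,
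$$D_g(0)\le(1+o(1))\,\frac{1+\varepsilon}{1-\varepsilon}\,\frac{A^2}{2\pi\gamma B^-}\,M\ln d .$$
Since $A^2/(2\pi\gamma B)=\pi K_i/(2\gamma)$, letting $\varepsilon\to0$ gives the assertion.

*Step 3: the Linex loss.* Here a lattice of fixed spacing suffices. Put $\rho_l=\rho(l\tau)$, and let $\Pi$ have mass $\rho_l^2$ at $l\tau$. The mass conditions of Step 1 hold, and $\Pi(\{0\})=1$.

With $\tilde f(z)=Ef_{m+1}(z+N)$, formula (6.2) and summation by parts give
$$\kappa*\Pi(y)=\text{const}\cdot\sum_l\tilde f(y-l\tau)(\rho_{l-1}^2-\rho_l^2).$$
By (6.3) this is $o(\rho(y)^2)$ on $J$. The lattice point nearest to $y$ shows that $w^-*\Pi\ge c\rho^2$ on $J$. So Step 1 applies.

By (6.3) and the Cauchy–Schwarz inequality,
$$(\kappa*\Pi)^2(y)\le C\rho(y)^2\sum_l\tilde f(y-l\tau)(\rho_{l-1}-\rho_l)^2,\qquad y\in J.$$
As $\sum_l(\rho_{l-1}-\rho_l)^2\le|\tau|\int\rho'^2=|\tau|M$, inequality (6.4) gives $D_g(0)\le CM$. ∎

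### Proof of Lemma 2.2

If $g$ is Lipschitz and $|g|\le\varepsilon$, then (6.1) and integration by parts give
$$D_g(x)\ge-A\int P(z)g'(x+z)\,dz-\frac12\int w^+(z)g(x+z)^2\,dz.\tag{6.6}$$
We first build a slowly varying function with a downward jump at $0$. We then smooth the jump so that its gain is concentrated near $0$.

*Step 1: the slowly varying part.* Put $\beta=2(1-\varepsilon)A/\{(1+\varepsilon)B^+\}$ and
$$g_0(x)=\begin{cases}-\beta/\max\{(1+2\varepsilon)b_+-x,\ \varepsilon b_+\},&x\ge0,\\[2pt] \phantom{-}\beta/\max\{(1+2\varepsilon)b_-+x,\ \varepsilon b_-\},&x<0.\end{cases}$$
If $b_+=\infty$, use $\beta/(d^2+x)$ in the first line. If $b_-=\infty$, use $-\beta/(d^2-x)$ in the second. The jump at $0$ is
$$Q=g_0(0-)-g_0(0)=\frac{\beta M}{1+2\varepsilon}+O(d^{-2}).$$

Let $g_0'$ denote the almost everywhere derivative. Then $g_0'\le0$, and $-g_0'=g_0^2/\beta$ within distance $\varepsilon d$ of $I$. On each half-line, $\beta/|g_0|$ is $1$-Lipschitz and at least $\varepsilon d$. Thus $|g_0|\le C/d$. For $|z|<|x|$, the ratio $g_0(x+z)/g_0(x)$ and its reciprocal are at most $1+|z|/(\varepsilon d)$.

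Let $x\in I$. Keeping only $|z|<\min(|x|,\sqrt d)$ in the first integral below, and splitting the second at $|z|=|x|$, we obtain
$$-\int P(z)g_0'(x+z)\,dz\ge\frac{1-o(1)}\beta\,g_0(x)^2-Cd^{-2}e^{-c|x|},$$
$$\int w^+(z)g_0(x+z)^2\,dz\le(B^++o(1))\,g_0(x)^2+Cd^{-2}e^{-c|x|}.$$
Since $A/\beta>\frac12(1+\varepsilon)B^+$, for large $d$ and all $x\in I$,
$$-A\int P(z)g_0'(x+z)\,dz-\frac{1+\varepsilon}2\int w^+(z)g_0(x+z)^2\,dz\ge-Cd^{-2}e^{-c|x|}.\tag{6.7}$$

*Step 2: smoothing the jump.* Under $L_1,L_2,L_3$, put $\Omega=(1-\varepsilon)(\ln d)/(2\gamma)$ and
$$\varphi(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\Big(1-\frac{|\omega|}\Omega\Big)\frac{e^{\mathrm i\omega x}}{\hat P(\omega)}\,d\omega .$$
This function is real. Lemma 6.1 and two integrations by parts give $|\varphi(x)|\le\Lambda/(1+x^2)$ with $\Lambda=Ce^{(\gamma+\zeta)\Omega}$. For small $\zeta$ we have $\Lambda^2=o(d)$. Fourier inversion gives $\int\varphi=1$. Moreover,
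$$\Phi(x):=\int P(z)\varphi(x+z)\,dz=\frac\Omega{2\pi}\Big(\frac{\sin(\Omega x/2)}{\Omega x/2}\Big)^2\ge0 ,$$
which is the Fejér kernel.

Let $\varphi_0(x)=1/\{\pi(1+x^2)\}$. Under $L_4$, take instead $\varphi=\varphi_0$ and $\Lambda=1$, so that again $\Phi\ge0$. For all four losses define
$$g(x)=g_0(x)+Q\Big[\mathbf 1\{x\ge0\}-\int_{-\infty}^x\{(1-\varepsilon)\varphi(y)+\varepsilon\varphi_0(y)\}\,dy\Big].$$
The two jumps cancel, so $g$ is Lipschitz. It satisfies
$$-g'=-g_0'+Q\{(1-\varepsilon)\varphi+\varepsilon\varphi_0\},\qquad|g(x)-g_0(x)|\le\frac{CQ\Lambda}{1+|x|}.$$
In particular $\sup|g|\to0$, so (6.1) gives $D_g\ge-1$ on $\mathbb R$ for large $d$.

Now insert $g^2\le(1+\varepsilon)g_0^2+(1+1/\varepsilon)(g-g_0)^2$ into (6.6). Use (6.7) and the bound $\int P(z)\varphi_0(x+z)\,dz\ge c/(1+x^2)$. For $x\in I$ this gives
$$D_g(x)\ge(1-\varepsilon)AQ\,\Phi(x)+\frac{cQ-CQ^2\Lambda^2-Cd^{-2}}{1+x^2}.$$
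Since $Q\asymp1/d$ and $\Lambda^2=o(d)$, the numerator is at least $cQ/2$ for large $d$. Therefore $D_g\ge0$ on $I$, and $D_g(x)\ge cM$ for $|x|\le1/d$. With $\varepsilon$ fixed, this proves the lemma under $L_4$.

Under $L_1,L_2,L_3$ we have $\Phi(x)=(1-o(1))\Omega/(2\pi)$ for $|x|\le1/d$. For these $x$,
$$D_g(x)\ge(1-o(1))\,\frac{(1-\varepsilon)^3}{(1+\varepsilon)(1+2\varepsilon)}\,\frac{A^2}{2\pi\gamma B^+}\,M\ln d .$$
Letting $\varepsilon\to0$ sufficiently slowly as $d\to\infty$ completes the proof. ∎

## References

[1] S. Bajpai and L. K. Patra (2026). Estimating ordered variance of two scale mixture of normal distributions. arXiv:2601.19868.

[2] P. J. Bickel (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

[3] P. J. Bickel (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, Academic Press, 511–528.

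[4] R. P. Boas and M. Kac (1945). Inequalities for Fourier transforms of positive functions. *Duke Math. J.* 12, 189–206.

[5] J. F. Brewster and J. V. Zidek (1974). Improving on equivariant estimators. *Ann. Statist.* 2, 21–38.

[6] L. D. Brown (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. *Ann. Math. Statist.* 39, 29–48.

[7] L. D. Brown (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7, 960–994.

[8] N. Garg and N. Misra (2023). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study. *Braz. J. Probab. Stat.* 37, 101–123.

[9] J. L. Hodges and E. L. Lehmann (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

[10] S. Kourouklis (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.

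[11] T. Kubokawa (1994). A unified approach to improving equivariant estimators. *Ann. Statist.* 22, 290–299.

[12] T. Kubokawa (1994). Double shrinkage estimation of ratio of scale parameters. *Ann. Inst. Statist. Math.* 46, 95–116.

[13] B. Ya. Levit (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25, 552–568.

[14] É. Marchand and W. E. Strawderman (2012). A unified minimax result for restricted parameter spaces. *Bernoulli* 18, 635–643.

[15] Y. Maruyama (2026). Minimax simple Bayes estimators of a normal variance. arXiv:2603.00553.

[16] S. Mondal and L. K. Patra (2024). Improved estimation of the positive powers ordered restricted standard deviation of two normal populations. arXiv:2412.05620.

[17] Y. Oono and N. Shinozaki (2006). On a class of improved estimators of variance and estimation under order restriction. *J. Statist. Plann. Inference* 136, 2584–2605.

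[18] A. L. Rukhin (1987). How much better are better estimators of a normal variance. *J. Amer. Statist. Assoc.* 82, 925–928.

[19] A. L. Rukhin (1992). Asymptotic risk behavior of mean vector and variance estimators and the problem of positive normal mean. *Ann. Inst. Statist. Math.* 44, 299–311.

[20] L. A. Stefanski and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

[21] C. Stein (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16, 155–160.

[22] C. van Eeden (2006). *Restricted Parameter Space Estimation Problems.* Lecture Notes in Statistics 188, Springer.
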